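# The Cost of Additional Observations in Low-Rank Explanations of Mixed Strategy Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data set of mixed strategies has low player rank if its observations are strict Nash equilibria of a bimatrix game in which one payoff matrix has low rank. Small supports and low chromatic number are known to guarantee low player rank when the data is generic, that is, when each player's observed strategies are linearly independent. We ask how far the player rank can rise when a generic data set receives further observations, assuming only that it remains rationalizable. For fixed $t\ge2$, adding $t$ observations to generic data of player rank $r$ gives player rank $\Theta(r^{t-1})$ in the worst case, whatever the size of the game. For fixed $r\ge4$ the worst case is $2^{(1+o(1))t}$, so it takes about $\log_2 n$ new observations to force rank $\Omega(n)$ in an $n\times n$ game. If the original data is not generic, one observation can be enough. Finally, consider rationalizable data in which one player's strategies have support size or chromatic number at most $s$, and the opponent's satisfy at most $t$ independent linear relations. Its player rank is $O(s(t+1))$, which is tight up to a constant factor for large $s$ and $t$.

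## 1 Introduction

Finding a Nash equilibrium of a two-player game is PPAD-complete [4], and this casts doubt on equilibrium as an account of how people play. An analyst who sees behavior but not payoffs has a possible reply. She may choose among all games consistent with what she has seen, and some of them may be easy to solve. Barman, Bhaskar, Echenique, and Wierman [2] developed this reply for mixed strategies. Their measure of simplicity is *player rank*, the smaller of the ranks of the two payoff matrices. The extreme equilibria of an $n\times n$ game of player rank $r$ can be listed in time $n^{O(r)}$ [9]. They proved that observations with small supports, or with supports of low chromatic number, can be explained by a game of low player rank.

These guarantees assume that the data is *generic*: the observed strategies of each player are linearly independent. As long as this remains true, $t$ further observations raise the bounds by only $O(t)$ [2, Section 4.4]. But genericity does not last as data accumulates. It is lost at the latest with observation number $n+1$, and sooner if play is concentrated on a few actions. Whether the assumption can be removed is left open in [2].

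We take up a quantitative question that does not seem to have been asked: *if a generic data set has an explanation of player rank $r$, how much rank can $t$ further observations force?* The new observations are arbitrary, provided that the enlarged data set is still consistent with some game. It is not evident that any bound in terms of $r$ and $t$ exists, since a single linear relation can involve every observation.

Our lower bounds are statements about rank. We do not claim that the games they force are computationally hard.

**Summary of results.** Let $\Phi(r,t)$ be the supremum of the player rank, over all $n$ and all rationalizable data sets obtained by adding at most $t$ observations to a generic data set of player rank at most $r$. We show that $\Phi$ is finite and determine its growth (Corollary 1 and Theorem 4):
$$
\Phi(r,t)=\big(\Theta(r/t)\big)^{t-1}\quad\text{for } t\ge2,\ r\ge 2t+2,
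$$
$$
\Phi(r,t)=2^{(1+o(1))t}\quad\text{for fixed } r\ge4 .
$$
The constants in the first formula are absolute. Thus the first two new observations cost at most a constant factor, three can make the rank quadratic in $r$, and each later one can raise the exponent by one. Genericity of the original data is needed. Without it, one observation can raise the player rank from at most $6$ to $\Omega(n)$ (Theorem 6).

The upper bounds depend on the *nullity* of the data, the number of independent linear relations among the opponent's strategies. In these terms we also settle, up to constant factors, what becomes of the two guarantees of [2] without genericity. For rationalizable data of nullity at most $t$, support size $s$ gives player rank at most $2s+2t(s+1)$ (Theorem 1). Chromatic number $\kappa$ gives at most $2\kappa+t(2\kappa+1)$ (Theorem 2). One family of data sets shows that the products $st$ and $\kappa t$ are necessary (Theorem 5).

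**Related work.** The revealed preference approach to computational complexity is due to Echenique, Golovin, and Wierman [7]. It was applied to pure equilibria and the rank of $A+B$ in [3]. Work on inverse game theory, such as [1, 15], estimates the set of payoffs consistent with observed play, rather than the least rank in that set. The closest work is [2]. For non-generic data, the only upper bound on player rank we know of is the one given there by the dimension of the observed strategies. That bound can be of order $n$ even at nullity one. We borrow from [2] the use of squared polynomials to encode supports, and an example with nested supports.

Our other tools come from combinatorics. We describe linear relations by the Gale transform [16, Lecture 6]. Lemma 4 is the representative families argument of Lovász [11], in ordered form as in [8] and with polynomials as in [10]. It selects a few vectors that retain a positive spanning property. Marcus studied a selection problem of this kind for configurations that remain positively spanning after a bounded number of deletions [12]; see also [14]. The grid in Theorem 4 uses powers of two with constant product, a known source of points in convex position (cf. [6]).

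## 2 Preliminaries

**Bimatrix games.** A game is a pair $(A,B)$ of real $n\times n$ matrices, and its player rank is $\min\{\operatorname{rank}A,\operatorname{rank}B\}$. Mixed strategies are probability vectors on $[n]=\{1,\dots,n\}$. As in [2], a pair $(x,y)$ is a *strict Nash equilibrium* if
$$
\operatorname{Supp}(x)=\arg\max_i (Ay)_i\quad\text{and}\quad \operatorname{Supp}(y)=\arg\max_j (x^TB)_j .
$$
Elsewhere such equilibria are called quasi-strict.

**Observed behavior.** A data set $\mathcal D$ is a list of observations $(x_k,y_k)$, $k\in[m]$. It is *rationalizable* if all observations are strict Nash equilibria of one game. It is *generic* if the $x_k$ are linearly independent and so are the $y_k$.

The conditions on $A$ and on $B$ are separate. The *row rank* of $\mathcal D$ is the least rank of a matrix $A$ that satisfies the row player's conditions, and the *column rank* is defined likewise. The *player rank* of $\mathcal D$ is the smaller of the two. We state definitions and upper bounds for the row player; they all have counterparts with the players exchanged.

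Write
$$
S_k=\operatorname{Supp}(x_k),\qquad Z_i=\{k\in[m]: i\notin S_k\}.
$$
The *row chromatic number* is the least number of colors needed to color the observations so that the sets $S_k$ of each color are pairwise disjoint. If it is at most $\kappa$, then every row lies in at most $\kappa$ of the sets $S_k$.

**Dependency vectors.** Let $Y$ be the matrix with columns $y_1,\dots,y_m$. The *nullity* of $\mathcal D$ is $\dim\ker Y$. If it is at most $t$, fix an $m\times t$ matrix whose columns span $\ker Y$. We call its rows $g_1,\dots,g_m\in\mathbb R^t$ the *dependency vectors*.

The linear relations among the $y_k$ are exactly the vectors $(u(g_1),\dots,u(g_m))$, where $u$ is a linear functional. Deleting observations therefore replaces the remaining dependency vectors by their images modulo the span of the deleted ones.

For $w\in\mathbb R^m$ put $g(w)=\sum_k w_kg_k$. For $Z\subseteq[m]$, let $L(Z)$, $C(Z)$ and $C^\circ(Z)$ be the sets of all, of all nonnegative, and of all strictly positive combinations of the $g_k$, $k\in Z$. All three are $\{0\}$ when $Z$ is empty. We use two standard facts. First, $C^\circ(Z)$ is the interior of $C(Z)$ relative to $L(Z)$. Second, $0\in C^\circ(Z)$ exactly when $C(Z)=L(Z)$, in which case we say that $Z$ *positively spans* $L(Z)$.

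## 3 Warmup Result: Rank in Terms of Regret

We begin by replacing payoffs with regrets. This separates the constraints that come from the supports from those that come from the probabilities.

**Definition 1.** A *pattern* for $\mathcal D$ is a list of nonnegative vectors $w_1,\dots,w_n\in\mathbb R^m$ with $\operatorname{Supp}(w_i)=Z_i$. Its *dimension* is the dimension of its affine hull. It is *balanced* if $g(w_i)$ is the same for all $i$. The *support rank* $\rho(\mathcal D)$ is the least dimension of a pattern.

**Proposition 1.** *A matrix $A$ satisfying the row player's conditions exists if and only if there is a balanced pattern. The row rank is the least dimension of a balanced pattern.*

*Proof.* Given $A$ with rows $A_i$, put $\pi_k=\max_i (Ay_k)_i$ and $w_{ik}=\pi_k-A_i\cdot y_k$. This is a pattern. Since $w_i=\pi-Y^TA_i$, its dimension is at most $\operatorname{rank}A$. Since $Y^TA_i$ is orthogonal to $\ker Y$, we have $g(w_i)=g(\pi)$ for every $i$.

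Conversely, take a balanced pattern of dimension $r$. The vectors $w_1-w_i$ span an $r$-dimensional space orthogonal to $\ker Y$, hence contained in the range of $Y^T$. Applying a linear right inverse of $Y^T$ gives the rows of a matrix $A$ of rank $r$ with $A_i\cdot y_k=w_{1k}-w_{ik}$. As $S_k$ is nonempty, this expression is largest exactly when $w_{ik}=0$, that is, when $i\in S_k$. ∎

At nullity zero every pattern is balanced, so the row player's conditions can always be met and the row rank equals $\rho(\mathcal D)$. The guarantees of [2] can therefore be read as bounds on support rank.

**Lemma 1.** *(i) If $|S_k|\le s$ for all $k$, then $\rho(\mathcal D)\le2s$. (ii) If every row lies in at most $\kappa$ of the sets $S_k$, then $\rho(\mathcal D)\le2\kappa$.*

*Proof.* For (i), take $v_{ik}=\prod_{j\in S_k}(i-j)^2$. The vector $v_i$ is an affine function of $(i,i^2,\dots,i^{2s})$. For (ii), let $K_i=[m]\setminus Z_i$ and take $v_{ik}=k^{2(\kappa-|K_i|)}\prod_{l\in K_i}(k-l)^2$. This is a monic polynomial in $k$ of degree $2\kappa$, and such polynomials form an affine space of dimension $2\kappa$. ∎

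## 4 Main Results: Rationalizations with Low Player Rank

This section proves three upper bounds. Each starts from a pattern of least dimension and balances it by changing only a few coordinates and a few rows. The following lemma says when this is possible.

**Lemma 2.** *Let $F\subseteq[m]$, $R\subseteq[n]$ and $c\in\mathbb R^t$. Suppose that $c\in C^\circ(Z_i)$ for $i\in R$, and that for $i\notin R$,*
$$
c\in C^\circ(Z_i\cap F)\quad\text{and}\quad L(Z_i\cap F)=L(Z_i). \tag{1}
$$
*Then the row rank of $\mathcal D$ is at most $\rho(\mathcal D)+|F|+|R|$.*

*Proof.* Let $(v_i)$ be a pattern of dimension $\rho(\mathcal D)$. Since $g(v_i)\in L(Z_i)$, condition (1) gives an $\varepsilon>0$ such that $c-\varepsilon g(v_i)\in C(Z_i\cap F)$ for all $i\notin R$. Write this vector as $g(z_i)$, with $z_i\ge0$ supported in $Z_i\cap F$, and set $w_i=\varepsilon v_i+z_i$. For $i\in R$, choose any $w_i\ge0$ with support $Z_i$ and $g(w_i)=c$. The resulting pattern is balanced and has dimension at most $\rho(\mathcal D)+|F|+|R|$. Now apply Proposition 1. ∎

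In the three proofs below, $(w_i)$ is a balanced pattern, which exists because $\mathcal D$ is rationalizable. We write $c$ for the common value of $g(w_i)$, so that $c\in C^\circ(Z_i)$ for every $i$.

### 4.1 Observations with Small Support Size

The first condition we revisit is support size. The bound for generic data degrades only linearly with the nullity.

**Theorem 1.** *Let $\mathcal D$ be rationalizable, with nullity at most $t$ and $|\operatorname{Supp}(x_k)|\le s$ for all $k$. Then its player rank is at most $2s+2t(s+1)$.*

The proof uses Steinitz's theorem (see [5]): a point interior to the convex hull of a set in $\mathbb R^\ell$ is interior to the convex hull of at most $2\ell$ of its points.

*Proof.* Let $Z=\bigcup_iZ_i$. The average of the $w_i$ has support $Z$, so $c\in C^\circ(Z)$. For large $\theta$, the point $c$ is therefore interior, relative to $L(Z)$, to the convex hull of $0$ and the vectors $\theta g_k$, $k\in Z$. Steinitz's theorem gives $F\subseteq Z$ with $|F|\le2t$, $L(F)=L(Z)$ and $c\in C^\circ(F)$.

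Let $R=\bigcup_{k\in F}S_k$, so that $|R|\le2ts$. Every row $i\notin R$ has $F\subseteq Z_i\subseteq Z$ and thus satisfies (1). Lemmas 1 and 2 give the bound. ∎

### 4.2 Observations with Low Chromatic Number

The second condition is the chromatic number, for which a similar bound holds.

**Theorem 2.** *Let $\mathcal D$ be rationalizable, with nullity at most $t$ and row chromatic number at most $\kappa$. Then its player rank is at most $2\kappa+t(2\kappa+1)$.*

Here supports may be large, so we cannot afford to put whole supports into $R$. Instead we change $c$, which amounts to changing the equilibrium payoffs. The key step is a variant of the centerpoint theorem for cones.

**Lemma 3.** *Suppose that the vectors indexed by $E\subseteq[m]$ form a disjoint union of $2\kappa+1$ bases of a subspace $L$. Then some $c'\in L$ lies in $C^\circ(E\setminus K)$ for every $K$ with $|K|\le\kappa$.*

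*Proof.* Each set $E\setminus K$ contains a basis of $L$. Hence $C^\circ(E\setminus K)$ is defined in $L$ by finitely many inequalities $u(z)>0$, possibly none, with $u\ne0$. Each such $u$ is negative on at most $\kappa$ of the vectors indexed by $E$.

Suppose that these inequalities, over all $K$, have no common solution. By Gordan's theorem, some nontrivial nonnegative combination of the functionals is zero. Take one with minimal support and rescale it to read $u_0+\dots+u_j=0$. Then $j\ge1$. By minimality these functionals satisfy no other independent relation, so their common kernel has codimension $j$ in $L$.

Each of the $2\kappa+1$ bases therefore has at least $j$ members outside this kernel. On each such member, one of $u_0,\dots,u_j$ is negative. Counting gives $(2\kappa+1)j\le(j+1)\kappa\le2\kappa j$, a contradiction. ∎

To find the bases we use the matroid union theorem [13, Chapter 42]. It states that the largest size of a union of $p$ disjoint linearly independent subfamilies of $g_1,\dots,g_m$ is
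$$
\min_{X\subseteq[m]}\big(m-|X|+p\dim L(X)\big).
$$

*Proof of Theorem 2.* Let $p=2\kappa+1$. Let $F$ index a largest such union, so that $|F|\le pt$, and let $X$ attain the minimum. We have $|F\setminus X|\le m-|X|$ and $|F\cap X|\le p\dim L(X)$, and both must be equalities. Thus $F$ contains $[m]\setminus X$, and $E=F\cap X$ is a disjoint union of $p$ bases of $L=L(X)$. Take $c'$ from Lemma 3.

Each $Z_i$ omits at most $\kappa$ observations, so $C^\circ(Z_i\cap E)$ is an open cone in $L$ containing $c'$. Write
$$
c=\sum_{k\in Z_i\setminus X}w_{ik}g_k+b_i,\qquad b_i\in L.
$$
For large $\theta$ we have $b_i+\theta c'\in C^\circ(Z_i\cap E)$ for all $i$. Since $Z_i\cap F$ is the disjoint union of $Z_i\setminus X$ and $Z_i\cap E$, it follows that $c+\theta c'\in C^\circ(Z_i\cap F)$. Moreover, $L(Z_i\cap F)=L(Z_i\setminus X)+L$ contains $L(Z_i)$. Apply Lemma 2 with the point $c+\theta c'$ and $R=\emptyset$, together with Lemma 1(ii). ∎

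### 4.3 A General Result

We now assume nothing about the supports except that, apart from a few observations, they admit a pattern of low dimension.

**Theorem 3.** *Let $t\ge2$, and let $\mathcal D$ be rationalizable with nullity at most $t$. Suppose that deleting $h\ge0$ observations leaves a data set of support rank at most $r$. Then the player rank of $\mathcal D$ is at most*
$$
2^{h+1}\,t^3\binom{r+t-1}{t-1}.
$$

Suppose that at most $t$ observations are added to a generic data set of player rank at most $r$. After exchanging the players if necessary, the original data has support rank at most $r$, and the enlarged data has nullity at most $t$. Taking $h\le t$ gives the upper bound in our main result.

**Corollary 1.** *For $t\ge2$, we have $\Phi(r,t)\le2^{t+1}t^3\binom{r+t-1}{t-1}$.*

For the proof of Theorem 3, put $M_d=2^h\binom{r+d}{d}$. Fix a pattern of dimension at most $r$ for the retained observations. Extend it to a pattern $(v_i)$ for $\mathcal D$ by using entries $0$ and $1$ in the $h$ remaining coordinates. This shows that $\rho(\mathcal D)\le r+h\le M_1$.

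Given an ordered list of subsets of $[m]$, call a member *leading* if, for some row $i$, it is the first member contained in $Z_i$.

**Lemma 4.** *A list of sets of size at most $d$ has at most $M_d$ leading members.*

*Proof.* To a set $J$ associate the function $P_J(i)=\prod_{k\in J}v_{ik}$ on rows. It is nonzero exactly when $J\subseteq Z_i$. If $J$ is leading because of row $i$, then $P_J(i)\ne0$ while the functions of all earlier members vanish at $i$. Hence the functions of the leading members are linearly independent.

Each $P_J$ is a product of two factors. One is a product of a subset of the $h$ additional coordinates. The other is a polynomial of degree at most $d$ in $r$ affine coordinates for the original pattern. Such functions span a space of dimension at most $M_d$. ∎

A point of a cone in $\mathbb R^t$ may need $t$ generators, so a direct use of Lemma 4 would give exponent at least $t$. The next lemma obtains the correct exponent by working one plane at a time.

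**Lemma 5.** *Let $\varphi:\mathbb R^t\to\mathbb R^\ell$ be linear, with $\ell\ge2$, and let $H\subseteq\mathbb R^\ell$ be a two-dimensional subspace. There is a set $F\subseteq[m]$ with $|F|\le4(\ell-1)M_{\ell-1}$ such that, for every row $i$,*
$$
\varphi(C(Z_i\cap F))\cap H=\varphi(C(Z_i))\cap H .
$$

*Proof.* The cone $Q=\{w\ge0:\varphi(g(w))\in H\}$ is cut out of the nonnegative orthant by $\ell-2$ linear equations. Its extreme rays therefore have supports of size at most $\ell-1$. Choose one generator on each ray. When $w\in Q$ is written as a positive combination of generators, their supports all lie in that of $w$. Hence, for every $Z$, the cone $\varphi(C(Z))\cap H$ is generated by the images in $H$ of the generators supported in $Z$.

Discard the generators whose image is zero. Fix polar coordinates on $H$, and divide the rest into two classes according to whether the image has angle in $[0,\pi)$ or in $[\pi,2\pi)$. List the supports of each class by increasing angle, and again by decreasing angle. Let $F$ be the union of the leading members of these four lists. Lemma 4 gives the bound on $|F|$.

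Fix a row $i$ and a class. Among the generators of this class supported in $Z_i$, one of least angle and one of greatest angle are supported in $F$. Their angles differ by less than $\pi$, so their images generate a cone containing the images of all the others. This proves the equality. ∎

With these lemmas we can prove the theorem.

*Proof of Theorem 3.* We group the rows by $\ell=\dim L(Z_i)$. If $\ell=0$, then $c=0$ and the row satisfies (1) for every $F$.

For each $\ell\in[t]$, choose a linear map $\varphi:\mathbb R^t\to\mathbb R^\ell$ that is injective on each of the finitely many subspaces $L(Z_i)$ of dimension $\ell$. For these rows, $\varphi(c)$ is interior to $\varphi(C(Z_i))$. We will find a set $F_\ell$ such that $\varphi(c)$ is also interior to $\varphi(C(Z_i\cap F_\ell))$. Since $\varphi$ is an isomorphism on $L(Z_i)$, condition (1) then holds for every $F\supseteq F_\ell$.

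For $\ell=1$, form a list of the singletons $\{k\}$ with $\varphi(g_k)>0$, and another of those with $\varphi(g_k)<0$. Let $F_1$ be the union of their leading members. Then $|F_1|\le2M_1$ and $\varphi(C(Z_i\cap F_1))=\varphi(C(Z_i))$.

For $\ell\ge2$, choose a basis $b_0,\dots,b_{\ell-1}$ of $\mathbb R^\ell$ such that $\varphi(c)$ is a multiple of $b_0$. Apply Lemma 5 to each plane $\operatorname{span}\{b_0,b_j\}$, $1\le j\le\ell-1$, and let $F_\ell$ be the union of the resulting sets. Then $|F_\ell|\le4(\ell-1)^2M_{\ell-1}$. For small $\varepsilon$, the convex set $\varphi(C(Z_i\cap F_\ell))$ contains all the points $\varphi(c)\pm\varepsilon b_j$, $0\le j\le\ell-1$. Thus it has $\varphi(c)$ in its interior.

Apply Lemma 2 with $F=\bigcup_\ell F_\ell$ and $R=\emptyset$. The row rank is at most
$$
3M_1+4\sum_{d=1}^{t-1}d^2M_d\;\le\;\Big(3+\tfrac43t^3\Big)M_{t-1}\;\le\;2t^3M_{t-1}. \qquad ∎
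$$

## 5 Lower Bounds on Player Rank

We now give data sets that match the bounds of Section 4. They are specified through their dependency vectors, and are designed so that every balanced pattern contains a large diagonally dominant submatrix.

**Definition 2.** A *configuration* consists of vectors $g_1,\dots,g_\mu\in\mathbb R^t$, of which $N\ge2$ are *marked*, and a list of $\nu$ subsets of $[\mu]$, with the following properties.

- **(C1)** The vectors positively span $\mathbb R^t$, even after any one of them is removed.
- **(C2)** Every listed set $Z$ has $0\in C^\circ(Z)$, and the subspaces $L(Z)$ have only $0$ in common.
- **(C3)** For each marked $a$ there are a listed set $Z^a\ni a$ and a linear functional $u_a$ with $u_a(g_a)=-1$. This functional is nonnegative on all other vectors of $Z^a$, and at least $2$ on the other marked vectors of $Z^a$.

**Lemma 6.** *Every configuration yields a rationalizable data set with $n=\nu+\mu+N$, with $\mu+N$ observations, and with the following properties.*

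*(a) The nullity is $t$. The dependency vectors are positive multiples of $g_1,\dots,g_\mu$, followed by $N$ zero vectors.*

*(b) There is one row for each listed set and one private row for each observation. The support $S_k$ consists of the private row of $k$ and, if $k\le\mu$, the listed sets that omit $k$. In particular, the $x_k$ are linearly independent.*

*(c) The player rank is at least $N-1$.*

*Proof.* By (C1) there are $\lambda_k>0$ with $\sum_k\lambda_kg_k=0$. The space $V=\{z\in\mathbb R^\mu:\sum_kz_k\lambda_kg_k=0\}$ has dimension $\mu-t$ and contains the all-ones vector $\mathbf 1$. Choose $b_1,\dots,b_{\mu-t}$ that sum to zero and span a complement of $\mathbb R\mathbf 1$ in $V$. For small $\varepsilon>0$, the vectors $\mathbf 1/(\mu-t)+\varepsilon b_j$ are positive, sum to $\mathbf 1$, and form a basis of $V$.

Use them as the rows of a matrix. Its columns are probability vectors $y_1,\dots,y_\mu$ on $\mu-t$ columns of the game, and its kernel is $V^\perp$. Set aside $N$ further columns of the game, and for $k\in[N]$ let $y_{\mu+k}$ be uniform on the first $k$ of them. The other columns are never played. This gives (a). Let $x_k$ be uniform on the set described in (b).

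The column player's conditions can be met because the $x_k$ are independent. Every row has $0\in C^\circ(Z_i)$, by (C2) for the listed sets and by (C1) for the private rows. So a balanced pattern exists, and the data set is rationalizable.

Now take any balanced pattern. The common value of $g(w_i)$ lies in $L(Z)$ for every listed set $Z$, so it is zero. Let $w_a$ be the vector of the row $Z^a$. Applying $u_a$ to $\sum_kw_{ak}\lambda_kg_k=0$ gives
$$
\lambda_aw_{aa}\;\ge\;2\sum_{b\ne a,\ b\text{ marked}}\lambda_bw_{ab}.
$$
Since $w_{aa}>0$, the $N\times N$ matrix $(\lambda_bw_{ab})$ is strictly diagonally dominant. Thus the $w_a$ are linearly independent, and the row rank is at least $N-1$.

Finally, take any pattern for the column player. The vector of the $j$th column set aside is positive at observation $\mu+k$ exactly when $k<j$. These $N$ vectors are therefore affinely independent, so the column rank is also at least $N-1$. ∎

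### 5.1 Adding Observations to Generic Data

The first construction matches Corollary 1 in both of the regimes described in the introduction.

**Theorem 4.** *(i) For $t\ge2$ and $r\ge2t+2$,*
$$
\Phi(r,t)\;\ge\;\Big(1+\Big\lfloor\frac{r-4}{2t-2}\Big\rfloor\Big)^{t-1}-1 .
$$
*(ii) Let $t\ge3$, $N=\binom{t-1}{\lfloor(t-1)/2\rfloor}$ and $n=3N+2t+1$. There is a generic data set with row supports of size at most $2$, and hence player rank at most $4$, to which $t$ observations can be added so that the result is rationalizable and has player rank at least $N-1$.*

*Proof.* Put $d=t-1$, and write $|a|=\sum_ja_j$. For (i), let $q=1+\lfloor(r-4)/(2d)\rfloor\ge2$ and $U=\{0,\dots,q-1\}^d$. For (ii), let $q=2$ and $U=\{a\in\{0,1\}^d:|a|=\lfloor d/2\rfloor\}$.

In $\mathbb R^t$, with basis $e_0,\dots,e_d$, take two copies of $e_0$ and the vectors
$$
f_{j,\alpha}=2^\alpha e_0-e_j\quad(j\in[d],\ 0\le\alpha<q),
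$$
$$
g_a=\sum_{j=1}^d2^{-a_j}e_j-\big(d+\tfrac18\big)e_0\quad(a\in U).
$$
The $g_a$ are marked. The listed sets are the empty set and one set $Z^a$ for each $a\in U$. The set $Z^a$ contains both copies of $e_0$, the $f_{j,\alpha}$ with $\alpha\ge a_j$, and the $g_b$ with $|b|=|a|$.

We have
$$
g_a+\sum_{j=1}^d2^{-a_j}f_{j,a_j}+\tfrac18e_0=0,
$$
and $e_0,f_{1,a_1},\dots,f_{d,a_d}$ is a basis. So the vectors in this relation positively span $\mathbb R^t$, and hence so does $Z^a$. As the empty set is listed, (C2) follows. No coordinate is constant on $U$, and $e_0$ has two copies, so any single vector is avoided by one of these relations. This gives (C1).

For (C3), let $u_a(e_0)=8$ and $u_a(e_j)=8\cdot2^{a_j}$. Then $u_a(f_{j,\alpha})\ge0$ for $\alpha\ge a_j$, and
$$
u_a(g_b)=8\sum_{j=1}^d\big(2^{a_j-b_j}-1\big)-1 .
$$
This equals $-1$ when $b=a$. Every integer $z$ satisfies $2^z-1\ge z$, and every negative integer satisfies $2^z-1\ge z+\frac12$. If $b\ne a$ and $|b|=|a|$, the differences $a_j-b_j$ sum to zero and one of them is negative. Hence $u_a(g_b)\ge3$.

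Lemma 6 now gives a rationalizable data set of player rank at least $|U|-1$. Delete the $t$ observations corresponding to $f_{1,0},\dots,f_{d,0}$ and one copy of $e_0$. Their dependency vectors form a basis, so the remaining data set is generic. Its player rank is at most its support rank, which we now bound.

For (i), give the rows $Z^a$ their $0/1$ indicator vectors. These are affine functions of the $d(q-1)$ indicators $[a_j\le\alpha]$ with $\alpha<q-1$, and the $d(q-1)$ indicators $[|a|=\sigma]$ with $1\le\sigma\le d(q-1)$. The row of the empty set adds at most one dimension. Each private row lies in at most one support, so the construction of Lemma 1(ii) places these rows in an affine plane. They add at most three dimensions. The support rank is thus at most $2d(q-1)+4\le r$.

For (ii), every remaining vector of the configuration belongs to every $Z^a$. So each remaining support contains only its private row and possibly the row of the empty set, and Lemma 1(i) applies. Finally, $\mu=N+2d+2$ and $\nu=N+1$ give the stated value of $n$. ∎

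For $t\ge2$ and $r\ge2t+2$, part (i) gives $\Phi(r,t)\ge(r/(8t))^{t-1}$, while Corollary 1 gives $\Phi(r,t)\le(Cr/t)^{t-1}$ for an absolute constant $C$.

For fixed $r\ge4$, part (ii) and Corollary 1 place $\Phi(r,t)$ between $\Omega(2^t/\sqrt t)$ and $O(2^tt^{r+3})$. In particular, $(1+o(1))\log_2n$ observations can raise the player rank of generic data from at most $4$ to $(\frac13-o(1))n$. Starting from generic data of bounded player rank, at least $(1-o(1))\log_2n$ observations are needed to reach rank $\Omega(n)$.

### 5.2 Small Support Size and Low Chromatic Number

The next construction shows that Theorems 1 and 2 are both tight up to constant factors, once their parameters exceed an absolute constant.

**Theorem 5.** *For all integers $s\ge1$ and $p\ge2$ there is a rationalizable data set with $n=3sp+6p+8$, nullity $2p+2$, row supports of size at most $s+3$, row chromatic number at most $4s+16$, and player rank at least $sp-1$.*

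*Proof.* In $\mathbb R^{2p+2}$, with basis $e_0,\dots,e_p,e'_0,\dots,e'_p$, take the following vectors:

- the *links* $e_j-e_{j-1}$ and $e'_j-e'_{j-1}$, for $j\in[p]$;
- the *closing vectors* $2e_0-5e_p$, $e_0$, $2e'_0-5e'_p$ and $e'_0$;
- the *rungs* $\pm(e_j-e'_j)$, for $0\le j\le p$;
- the marked vectors $g_{j,\sigma}=2e_j-e_{j-1}$, for $j\in[p]$ and $\sigma\in[s]$.

There are two kinds of listed set. The set $Z^{j,\sigma}$ omits only the two links numbered $j$ and the vectors $g_{j,\sigma'}$ with $\sigma'\ne\sigma$. For each basis vector $b$, the set $W_b$ consists of the vectors whose $b$-coordinate is zero.

The relation
$$
\sum_{i<j}(e_i-e_{i-1})+g_{j,\sigma}+2\sum_{i>j}(e_i-e_{i-1})+\tfrac25(2e_0-5e_p)+\tfrac15e_0=0
$$
shows that $Z^{j,\sigma}$ positively spans the unprimed coordinate subspace. With the rungs, it positively spans the whole space. Similarly,
$$
\sum_{i=1}^p(e_i-e_{i-1})+\tfrac15(2e_0-5e_p)+\tfrac35e_0=0,
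$$
and the same holds with primes. Each $W_b$ contains the vectors of one of these two relations, together with all rungs not involving $b$. So $W_b$ positively spans the hyperplane on which the $b$-coordinate vanishes. This proves (C2).

To check (C1), remove any vector and choose a coordinate $b$ in which it is nonzero. The set $W_b$ is unaffected. Each coordinate is positive in at least two vectors and negative in at least two, so both signs of the $b$-coordinate are still present. Hence the remaining vectors positively span the whole space.

For (C3), let $u_{j,\sigma}$ take the value $5$ on $e_i$ and $e'_i$ for $i<j$, and the value $2$ on them for $i\ge j$. It is nonnegative on the closing vectors, the rungs, and the links not numbered $j$. It equals $-1$ on $g_{j,\sigma}$ and is at least $2$ on $g_{i,\sigma'}$ for $i\ne j$.

Apply Lemma 6 with $N=sp$, $\mu=sp+4p+6$ and $\nu=sp+2p+2$. Each vector is omitted by at most two sets $W_b$ and at most $s$ sets $Z^{j,\sigma}$, so each support has size at most $s+3$. Two supports meet only if the two vectors involve a common index in $\{0,\dots,p\}$, primed or not. Each vector involves at most two indices, and each index is involved in at most $2s+8$ vectors. Greedy coloring therefore uses at most $4s+16$ colors. ∎

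Taking $s=1$ gives data with bounded row supports, bounded row chromatic number, and player rank $\Omega(n)$. Thus genericity cannot simply be dropped from either guarantee of [2].

### 5.3 Adding One Observation to Non-Generic Data

Our last construction shows that Corollary 1 needs its assumption on the original data.

**Theorem 6.** *For every $N\ge2$ there is a rationalizable data set with $n=6N+7$ and player rank at least $N-1$, from which one observation can be deleted to leave player rank at most $6$.*

*Proof.* In $\mathbb R^{N+1}$, with basis $e_0,\dots,e_N$, put $f=2(e_1+\dots+e_N)-3e_0$. Take two copies of each of $e_0,e_1,\dots,e_N,f,-f$. For each $j\in[N]$, also take $-e_j$ and the marked vector $e_0-e_j$. The listed sets are the empty set and the sets $Z^j$, where $Z^j$ omits only $-e_j$.

The vectors in the relation
$$
f+2(e_0-e_j)+2\sum_{i\in[N]\setminus\{j\}}(-e_i)+e_0=0
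$$
positively span the space and lie in $Z^j$. Any single vector is avoided by one such relation, so (C1) and (C2) hold. For (C3), let $u_j(e_0)=2$, $u_j(e_j)=3$, and $u_j(e_i)=0$ otherwise. Lemma 6, with $\mu=4N+6$ and $\nu=N+1$, gives the data set.

Now delete the observation corresponding to one copy of $e_0$. Up to positive factors, the new dependency vectors $\bar g_k$ are obtained by dropping the $e_0$-coordinate. We may ignore these factors, since they only rescale the coordinates of a balanced pattern. The nonzero values of $\bar g_k$ are $\pm e_j$ and $\pm2(e_1+\dots+e_N)$, and each occurs exactly twice.

Every row except that of the empty set lies in at most one support. The construction of Lemma 1(ii) gives these rows vectors $v_i$ that have the correct supports and lie in an affine plane. Put $w_{ik}=v_{ik}$ if $\bar g_k=0$, and otherwise
$$
w_{ik}=v_{ik}\sum_{l:\ \bar g_l=-\bar g_k}v_{il}.
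$$
The sum is positive, so $w_i$ has support $Z_i$. Opposite values of $\bar g_k$ receive equal total weight, so $\sum_kw_{ik}\bar g_k=0$.

The $w_i$ are polynomials of degree at most two in two parameters, so their affine hull has dimension at most $5$. The row of the empty set is supported on observations with $\bar g_k=0$. It is therefore balanced with the others, and it adds at most one dimension. Proposition 1 completes the proof. ∎

## 6 Discussion and Future Work

**Which structure survives new observations.** For generic data, support size and chromatic number give essentially the same guarantee. They behave very differently when arbitrary observations are added. Adding $t\ge1$ observations raises the chromatic number by at most $t$. So, by Theorem 2, a rationalizable extension of generic data with chromatic number $\kappa$ has player rank $O(t(\kappa+t))$. Generic data with row supports of size two can instead be driven to rank exponential in $t$, by Theorem 4(ii). The same example has composite number at most $t+2$ in the sense of [2], so the bound given there in terms of that number fails exponentially without genericity.

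**Perturbations of the data.** The linear relations in Theorem 4 are not numerical coincidences. They arise because $\mu$ observations use only $\mu-t$ columns, so no perturbation that preserves supports can remove them. The lower bound also survives small perturbations of this kind. The dependency vectors then vary continuously, and positive spanning is an open condition. The inequalities in (C3) all become strict after slightly increasing $u_a(e_0)$ and rescaling.

**Nondegenerate games.** As in [2], the two supports in an observation may have different sizes. Our lower bounds use this freedom, so the games that rationalize them are degenerate. We do not know whether the same growth occurs for data generated by nondegenerate games.

**Sharper bounds.** When $r$ and $t$ are proportional and large, our results give $\Phi(r,t)=2^{\Theta(t)}$ but do not identify the constant in the exponent. It would be interesting to find it, and to determine the exact cost $\Phi(r,1)$ of the first new observation.
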